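# Exact Rates of Normal Approximation in Transformation-Kernel Estimation of Copula Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Transformation-kernel estimators of a bivariate copula density are computed from ranks, yet they have the same normal limit as their counterparts with known margins. We determine the error of this approximation for i.i.d. data and non-random smoothing parameters. Suppose that the log density in the Probit domain satisfies a local Lipschitz condition and that the bandwidth is $h=O(n^{-a})$, with $a>0$ for the conventional estimator and $a>1/8$ for the tapered estimator of Wen and Wu. Using a rank-adjusted variance, we prove a Berry–Esseen bound of order $N^{-1/2}$, where $N$ is the effective local sample size. An Edgeworth expansion shows that no normal law attains a better order. For the common copula families these results extend to points approaching the edges and corners. At a fixed point near which the density is positive and has four continuous derivatives, the error in the limit theorem of Wen and Wu has exact order $h$, and an explicit variance factor lowers it to $(nh^2)^{-1/2}$. For $h\asymp n^{-1/6}$ the error thus falls from $n^{-1/6}$ to $n^{-1/3}$.

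JEL Classification: C13; C14

Keywords: *copula density; ranks; Berry–Esseen bound; Edgeworth expansion; transformation*

## 1 Introduction

Copulas are a standard description of dependence in finance, insurance and econometrics. If $(X,Y)^\top$ has continuous marginal distributions $F_X$ and $F_Y$, its copula $C$ is the distribution function of $(F_X(X),F_Y(Y))^\top$ (Sklar, 1959). The density $c$ of $C$ is hard to estimate: its support is bounded, it is often unbounded at the corners, and the margins are unknown.

Charpentier et al. (2006) and Geenens et al. (2017) address the first two difficulties by smoothing after a Probit transformation, which gives the transformation-kernel estimator (TKE). Wen and Wu (2020) stabilize its tails with a taper and obtain a modified estimator (MTK). The third difficulty is handled by using ranks. Geenens et al. (2017) for the TKE, and Wen and Wu (2020, Theorem 1) for the MTK, prove that ranks leave the normal limit at a fixed point unchanged. The latter theorem assumes $h\asymp n^{-a}$ with $1/6\le a<1/4$, together with global bounds on the derivatives of $C$. Janssen et al. (2014) give a comparable result for Bernstein estimators.

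These theorems do not say how close the estimator is to its limit. This study answers that question for i.i.d. data and non-random smoothing parameters. There are three findings.

First, ranks matter at the next order. At a fixed point near which the density is positive and Lipschitz, they multiply the variance of the linear term by $1-\kappa+O(h^2)$, where $\kappa>0$ is explicit and of order $h$. Given three continuous derivatives, this effect is the leading error of the Wen–Wu theorem over its entire bandwidth range.

Second, once the variance is adjusted, the error is $O(N^{-1/2})$, where $N$ is proportional to $nh^2$ times the density in the Probit domain. This requires a local Lipschitz condition and $h=O(n^{-a})$, with $a>0$ for the TKE and $a>1/8$ for the MTK. For each of the Gaussian, Student, Clayton, Frank and Gumbel copulas, one constant serves at all points with $N\ge1$.

Third, under the same conditions and as $N\to\infty$, the remaining error is $-\frac29N^{-1/2}(x^2-1)\phi(x)+o(N^{-1/2})$, whatever the copula. The rate is therefore optimal among all normal approximations.

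Several earlier ideas enter the analysis. The influence function is the classical one for bivariate rank statistics (Ruymgaart et al., 1972). Genest and Segers (2010) show that ranks can lower the variance of the empirical copula. Edgeworth expansions for kernel density estimators with observed data are given by Hall (1991) and Calonico et al. (2018). For rank statistics under the null hypothesis, see the bound of Bolthausen (1984) and the expansion of Schneller (1989). Our Fourier argument adapts the treatment of symmetric statistics by van Zwet (1984) and Bickel et al. (1986). The new work lies in controlling the rank remainder, and identifying its effect, when the copula is general and the score function concentrates at a possibly moving point. We know of no earlier published rate of normal approximation for these estimators.

Section 2 defines the estimator and the adjusted variance, and Section 3 states the main results. Section 4 applies them to confidence intervals. Section 5 treats Gaussian copulas, and Section 6 concludes. Assumptions and proofs are in the appendices.

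## 2 Estimator

### 2.1 Preliminaries

Let $W_i=(W_{i1},W_{i2})=(F_X(X_i),F_Y(Y_i))$, $i=1,\dots,n$. Let $\hat W_i$ be the pair of ranks of $(X_i,Y_i)$ divided by $n+1$. With $\Phi$ and $\phi$ the standard normal distribution function and density, put $Z_i=\Phi^{-1}(W_i)$ and $\hat Z_i=\Phi^{-1}(\hat W_i)$, coordinate by coordinate.

The point of estimation is $w=(w_1,w_2)=(u,v)\in(0,1)^2$, and $z=(z_1,z_2)=\Phi^{-1}(w)$. The density of $Z_i$ at $z$ is $g(z)=c(u,v)\phi(z_1)\phi(z_2)$.

Let $K$ be the bivariate normal density with standard margins and a fixed correlation $\lambda\in(-1,1)$. The product kernel is the case $\lambda=0$. For $\theta=(\theta_1,\theta_2)^\top$ define

$$
\hat g(z)=\frac1{nh^2}\sum_{i=1}^nK\Big(\frac{\hat Z_i-z}{h}\Big),\qquad \Theta(z)=\theta_1(z_1^2+z_2^2)+\theta_2z_1z_2 .
$$

The MTK of Wen and Wu (2020) is

$$
\hat c_m(u,v)=\frac{\mathrm e^{-\Theta(z)}\hat g(z)}{\eta\,\phi(z_1)\phi(z_2)},\qquad \eta=\int_{\mathbb R^2}\mathrm e^{-\Theta}\hat g. \tag{2.1}
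$$

The TKE is the case $\theta=0$. The smoothed target $\bar c_m(u,v)$ is obtained from (2.1) on replacing $\hat g$ and $\eta$ by

$$
\bar g(z)=h^{-2}\,\mathbb EK\{(Z_1-z)/h\},\qquad \bar\eta=\int\mathrm e^{-\Theta}\bar g .
$$

We usually omit the argument $(u,v)$.

### 2.2 Rank-adjusted variance

Write $k(w')=K[\{\Phi^{-1}(w')-z\}/h]$, so that $nh^2\hat g(z)=\sum_ik(\hat W_i)$. The influence function of this rank statistic is

$$
\psi(w')=k(w')-\mathbb Ek(W_1)+\gamma_1(w_1')+\gamma_2(w_2'),
$$

where

$$
\gamma_j(r)=\mathbb E\big[\partial_jk(W_1)\,(\mathbf 1\{r\le W_{1j}\}-W_{1j})\big].
$$

The terms $\gamma_j$ would be absent if the margins were known. We standardize the estimator by

$$
s_n^2=\bar c_m^{\,2}\,\frac{\operatorname{Var}\psi(W_1)}{n\{\mathbb Ek(W_1)\}^2},\qquad T_n=\frac{\hat c_m-\bar c_m}{s_n}. \tag{2.2}
$$

The results are expressed through the effective sample size $N$ and the rank effect $\kappa$:

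$$
\begin{aligned}
N&=4\pi\sqrt{1-\lambda^2}\;nh^2\,c(u,v)\,\phi(z_1)\phi(z_2),\\
\kappa&=2\sqrt{\pi(1-\lambda^2)}\;h\,c(u,v)\,\{\phi(z_1)+\phi(z_2)\}.
\end{aligned} \tag{2.3}
$$

We also put $\delta=h(1+|z|)$ and $r_n=|\theta|(\log n)^{3/2}(N/n)^{1/2}$. The last quantity accounts for the randomness of $\eta$.

## 3 Asymptotic properties

The asymptotic bias derived by Wen and Wu (2020) is

$$
\begin{aligned}
b_m={}&\frac{h^2(\partial_1^2+2\lambda\partial_1\partial_2+\partial_2^2)g(z)}{2\phi(z_1)\phi(z_2)}\\
&+c(u,v)\big[\theta_1(2-|z|^2)+\theta_2\{\mathbb E(Z_{11}Z_{12})-z_1z_2\}\big],
\end{aligned}
$$

and their asymptotic variance is $c^2/N$. For $\lambda=0$ and a fixed point, their Theorem 1 states that

$$
S_n=\sqrt N\;\frac{\hat c_m-c-b_m}{c}\xrightarrow{d}\mathcal N(0,1). \tag{3.1}
$$

In our first result the copula, the point and the smoothing parameters may all vary with $n$.

**Theorem 1.** *Suppose that Assumptions 1–3 in Appendix A hold with constants $a>0$ and $A\ge1$; in particular $h\le An^{-a}$ and $|\theta|\le Ah^2$. Let $N\ge1$ and $n\ge n_0$. The threshold $n_0$ and the constants in the $O$-terms below depend only on $(a,A,\lambda)$.*

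*(i) We have $\delta=O(n^{-a}\sqrt{\log n})$, $s_n=\bar c_mN^{-1/2}\{1+O(\delta)\}$ and*

$$
\frac{\operatorname{Var}\psi(W_1)}{\operatorname{Var}k(W_1)}=1-\kappa+O(\delta^2).
$$

*(ii) The normal approximation satisfies*

$$
\sup_x|\mathbb P(T_n\le x)-\Phi(x)|=O(N^{-1/2}+r_n).
$$

*(iii) Along any sequence with $N\to\infty$,*

$$
\sup_x\Big|\mathbb P(T_n\le x)-\Phi(x)+\frac{2}{9\sqrt N}(x^2-1)\phi(x)\Big|=o(N^{-1/2})+O(r_n).
$$

*In all cases $r_n=O\{h^3(\log n)^{3/2}\}$. If $\theta=0$ or $a>1/8$, then $r_n=o(N^{-1/2})$ uniformly, and $r_n$ can be deleted from (ii) and (iii).*

**Remark 1.** Assumption 2 concerns only a neighborhood of the point, and the copula may be singular elsewhere. Appendix A shows that for the usual families it holds at all points with one value of $A$. For example, at a point $u=v\to0$ of a Clayton copula, $N\asymp nh^2u\log(1/u)$.

**Remark 2.** Lemma 3 below shows that the exact variance of the TKE is $s_n^2\{1+O(N^{-1/2})\}$. For a fixed copula and point with $nh^4\to\infty$, this is $1-\kappa+o(h)$ times the variance with known margins. Ranks therefore reduce the variance regardless of the direction of dependence.

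No other centering or scaling improves the order in Theorem 1.

**Corollary 1.** *Under the conditions of Theorem 1, let $N\to\infty$, and let $\theta=0$ or $a>1/8$. Then*

$$
\sqrt N\sup_x|\mathbb P(T_n\le x)-\Phi(x)|\to\frac{2}{9\sqrt{2\pi}}.
$$

*Moreover, for any constants $\mu_n$ and $\sigma_n>0$,*

$$
\liminf\sqrt N\sup_x|\mathbb P(\hat c_m\le\mu_n+\sigma_nx)-\Phi(x)|\ge\frac1{30}.
$$

We now return to the statistic in (3.1).

**Theorem 2.** *Let Assumption 1 hold, and fix the copula and the point. Suppose that $c$ is positive and twice continuously differentiable near $(u,v)$. Let $h\asymp n^{-a}$ with $1/6\le a<1/2$, and let $\theta=O(h^2)$, both non-random. Then (3.1) holds. Furthermore:*

*(i) If $c$ has three continuous derivatives near $(u,v)$, then uniformly in $x$,*

$$
\mathbb P(S_n\le x)=\Phi(x)+\Big\{\frac\kappa2x-\frac{2(x^2-1)}{9\sqrt N}\Big\}\phi(x)+o(h+N^{-1/2}).
$$

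*In particular, for $1/6\le a<1/4$,*

$$
\sup_x|\mathbb P(S_n\le x)-\Phi(x)|=\frac{\kappa\,\{1+o(1)\}}{2\sqrt{2\pi\mathrm e}}\asymp h .
$$

*(ii) If $c$ has four continuous derivatives near $(u,v)$, then*

$$
\sup_x\Big|\mathbb P\Big(\frac{S_n}{\sqrt{1-\kappa}}\le x\Big)-\Phi(x)\Big|\asymp\frac1{\sqrt{nh^2}}.
$$

**Remark 3.** The rank effect is large at ordinary bandwidths. Take the independence copula, $\lambda=0$, $\theta=0$ and $u=v=1/2$. Then $k$ is a product of two univariate functions, and $\psi$ is the product of their centered versions. Gaussian integration gives

$$
\frac{s_n^2}{c^2/N}=\Big\{\frac1{\sqrt{1+h^2/2}}-\frac{\sqrt2\,h}{1+h^2}\Big\}^2 .
$$

This ratio is $0.74$ at $h=0.1$ and $0.35$ at $h=0.3$. The factor $1-\kappa$ gives $0.72$ and $0.15$, so it overcorrects at the larger bandwidth. If $\kappa_1$ and $\kappa_2$ denote the two summands of $\kappa$, the product $(1-\kappa_1)(1-\kappa_2)$ gives $0.74$ and $0.33$. It differs from $1-\kappa$ by $O(h^2)$ and may replace it in Theorem 2(ii).

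## 4 Interval estimation

The only unknown in $N$ and $\kappa$ is $c(u,v)$ itself, so the adjustment needs no further estimation. Let $N(y)$ and $\kappa(y)$ be given by (2.3) with $y$ in place of $c(u,v)$. For $\alpha\in(0,1)$ put $x_\alpha=\Phi^{-1}(1-\alpha/2)$. The first-order and the adjusted variance lead to the intervals

$$
\begin{aligned}
\mathrm{CI}_0&=\{y>0:(\hat c_m-y)^2\le x_\alpha^2\,y^2/N(y)\},\\
\mathrm{CI}_1&=\{y>0:(\hat c_m-y)^2\le x_\alpha^2\,y^2(1-\kappa(y))/N(y)\}.
\end{aligned}
$$

Each is found by solving a quadratic inequality.

**Proposition 1.** *Under the conditions of Theorem 2, with two continuous derivatives and $1/5<a\le1/4$,*

$$
\begin{aligned}
\mathbb P(c\in\mathrm{CI}_0)&=1-\alpha+\kappa\,x_\alpha\phi(x_\alpha)+o(h),\\
\mathbb P(c\in\mathrm{CI}_1)&=1-\alpha+O(nh^6)+o(N^{-1/2})=1-\alpha+o(h).
\end{aligned}
$$

## 5 Removal of the smoothing bias for Gaussian copulas

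For Gaussian copulas, Wen and Wu (2020, Theorem 2) choose $\theta$ to cancel the bias of order $h^2$. A bias of order $h^4$ remains, and their best rate is $n^{-2/5}$. A slightly different $\theta$ cancels the smoothing bias entirely. Let $\Sigma$ be the correlation matrix with off-diagonal entry $\rho$, let $H$ be $h^2$ times the covariance matrix of $K$, and set

$$
\Theta(z)=\tfrac12z^\top\{\Sigma^{-1}-(\Sigma+H)^{-1}\}z. \tag{5.1}
$$

The matrix in braces has equal diagonal entries, so (5.1) is an admissible taper.

**Theorem 3.** *Let Assumption 1 hold with a fixed Gaussian copula, $|\rho|<1$. Let $h=O(n^{-a})$ be non-random, with $a>0$, and use the taper (5.1). Then $\bar c_m=c$ on $(0,1)^2$. Along any sequence of points with $N\to\infty$,*

$$
\sqrt N\,(\hat c_m/c-1)\xrightarrow{d}\mathcal N(0,1).
$$

*The limit is unchanged if $\rho$ in (5.1) is replaced by a $\sqrt n$-consistent estimator. At a fixed point, $h\asymp n^{-a}$ thus gives the rate $n^{-1/2+a}$ for every $a\in(0,1/2)$.*

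**Remark 4.** The taper (5.1) is proportional to the ratio of a parametric density to its smoothed version. Such corrections are known from Hjort and Jones (1996) and Naito (2004); see also Hjort and Glad (1995). Theorem 3 observes that this one belongs to the MTK family and establishes its limit law under ranks.

## 6 Concluding remarks

For smooth copula densities and the usual bandwidths, the use of ranks is the main source of error in the first-order normal approximation to transformation-kernel estimators. An explicit factor removes it. What remains is a skewness term that no normal law can capture. Our results do not cover data-driven bandwidths or serially dependent data. When a taper is used and $a\le1/8$, our bounds contain the additional term $r_n$, which we do not claim to be sharp.

# Appendices

## A Assumptions

The constants $a>0$ and $A\ge1$ do not depend on $n$. Put $\ell=1+|z|$.

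**Assumption 1.** *The pairs $(X_i,Y_i)$, $i=1,\dots,n$, are i.i.d. with continuous marginal distributions.*

**Assumption 2.** *On the disc $|z'-z|\le1/(A\ell)$, the law of $Z_1$ has a positive density $g$, and*

$$
|\log g(z')-\log g(z)|\le A\ell\,|z'-z| .
$$

**Assumption 3.** *The smoothing parameters are non-random, with $0<h\le An^{-a}$ and $|\theta|\le Ah^2$.*

At a fixed point, Assumption 2 holds for some $A$ whenever $c$ is positive and Lipschitz nearby. It is therefore implied by Assumption 3 of Wen and Wu (2020). It holds at all points with a common $A$ if

$$
\sup_{z\in\mathbb R^2}\frac{|\nabla\log g(z)|}{1+|z|}<\infty. \tag{A.1}
$$

Condition (A.1) is immediate for Gaussian copulas and is preserved by finite mixtures. Mills' ratio gives $\phi(z_1)\asymp(1+|z_1|)u(1-u)$. Hence (A.1) also holds if $u(1-u)\partial_u\log c$ and $v(1-v)\partial_v\log c$ are bounded. For the following families, symmetry leaves only the first of these to check.

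- *Frank.* The density is smooth and positive on the closed square.
- *Clayton, $\vartheta>0$.* Here $u\,\partial_u\log c=-(1+\vartheta)+(1+2\vartheta)u^{-\vartheta}/(u^{-\vartheta}+v^{-\vartheta}-1)$, which is bounded.
- *Student.* If $x$ is the Student quantile of $u$, then $\partial_x\log c=O\{1/(1+|x|)\}$ and $u(1-u)\,\mathrm dx/\mathrm du\asymp1+|x|$.
- *Gumbel, $\vartheta\ge1$.* Put $x=-\log u$, $y=-\log v$ and $r=(x^\vartheta+y^\vartheta)^{1/\vartheta}$. Then $c=\mathrm e^{x+y-r}(xy)^{\vartheta-1}r^{1-2\vartheta}(r+\vartheta-1)$. Since $0\le\partial_xr\le1$ and $r\ge x$, we get $\partial_x\log c=O(1+1/x)$. Finally, $1-u\le\min(1,x)$.

## B Proofs

Sections B.1–B.6 work under the conditions of Theorem 1. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $(a,A,\lambda)$, and on the exponent $q$ where one appears. We enlarge $n_0$ finitely many times. The $L^2$ norm is written $\|\cdot\|$. Put

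$$
p=h^2g(z),\quad \beta=N^{-1/2},\quad \tau_j=h\phi(z_j),\quad m_j=w_j(1-w_j),\quad K_r=\int K^r=\frac{K(0)^{r-1}}r .
$$

Then $\beta\le1$, $np\beta^2=K_2$ and $K_3/K_2^2=4/3$.

### B.1 Local coordinates

Let $\xi_{ij}=(W_{ij}-w_j)/\tau_j$ and $f(x)=k(w_1+\tau_1x_1,w_2+\tau_2x_2)$, extended by zero to $\mathbb R^2$. Thus $k(W_i)=f(\xi_i)$. Write $\omega_q(x)=(1+|x|)^{-q}$, $q_0=4+1/a$ and $\omega=\omega_{q_0}$.

**Lemma 1.** *(a) We have $|z|\lesssim\sqrt{\log n}$, $\delta\lesssim n^{-a}\sqrt{\log n}$ and*

$$
p\lesssim h^2\le\delta^2,\qquad \tau_j\lesssim\delta m_j,\qquad p\lesssim\delta\tau_j,\qquad pm_j\lesssim\tau_j^2. \tag{B.1}
$$

*In particular, $1/n\lesssim\beta^2$.*

*(b) The function $f$ is $C^3$ with compact support. For every $q>0$, $f$ and its derivatives up to order three are $O(\omega_q)$, and $|f-K|\lesssim\delta\omega_q$.*

*(c) If $F$ is measurable and $|F|\le\omega$, then $\mathbb EF(\xi_1)=p\int F+O(p\delta)$.*

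*Proof.* (a) On the square with center $z$ and half-side $1/(2A\ell)$ we have $g\ge g(z)/\mathrm e$. The probability of this square is at most that of its $j$th projection, which is $O\{\phi(z_j)/\ell\}$. Hence $g(z)\lesssim\ell\min_j\phi(z_j)$. Since $(1+r)\phi(r)\lesssim(1+r')\phi(r')$ for $r\ge r'\ge0$, it follows that

$$
g(z)\lesssim(1+|z_j|)\phi(z_j),\qquad j=1,2 .
$$

Together with $m_j\asymp\phi(z_j)/(1+|z_j|)$, this gives (B.1). The condition $N\ge1$ forces $g(z)\gtrsim1/n$, which bounds $|z|$ and $\delta$. We may now assume $h\le\delta\le1/4$.

(b) Define $y$ by $\Phi(z_j+hy_j)=w_j+\tau_jx_j$. Then $f(x)=K(y)$ and

$$
\mathrm dx_j/\mathrm dy_j=\exp(-hz_jy_j-h^2y_j^2/2). \tag{B.2}
$$

By the chain rule, each derivative of $f$ of order at most three is bounded by a polynomial in $|y|$ times $K(y)\exp(3\delta|y|+3h^2|y|^2/2)$. As $K(y)\lesssim\mathrm e^{-|y|^2/4}$, this is $O(\mathrm e^{-|y|^2/8})$. These derivatives thus vanish at the boundary of the rectangle on which $f$ was first defined, so the extension is $C^3$. By (B.2), $1+|x|\le\mathrm e^{2|y|}$, which gives the bound $O(\omega_q)$.

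For $|y_j|\le1/(2A\delta)$, the derivative (B.2) lies in $[1/2,2]$ and equals $1+O(\delta|y_j|)$. This range covers the disc $\mathcal D=\{|x|\le1/(4A\delta)\}$. On $\mathcal D$ we therefore have $y_j/x_j\in[1/2,2]$ and $|y-x|\lesssim\delta|x|^2$. The mean value theorem gives $|f-K|\lesssim\delta\omega_q$ there. Outside $\mathcal D$, use $\omega_{q+1}\lesssim\delta\omega_q$.

(c) By Assumption 2 and (B.2), the density of $\xi_1$ on $\mathcal D$ is $p\{1+O(\delta|x|)\}$. Also $\int|x|\,\omega<\infty$. Outside $\mathcal D$ we have $|F|\lesssim\delta^{q_0}\lesssim\delta/n\lesssim p\delta$, and $\int_{\mathcal D^c}\omega\lesssim\delta$. □

### B.2 The linear term

Write $\gamma(W_i)=\gamma_1(W_{i1})+\gamma_2(W_{i2})$ and $\sigma^2=\operatorname{Var}\psi(W_1)$. The margins are uniform, so $\mathbb E\gamma(W_1)=\mathbb E\psi(W_1)=0$.

**Lemma 2.** *We have $|\gamma|\lesssim\delta$ and $\|\gamma(W_1)\|^2\lesssim p\delta$. Moreover,*

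$$
\sigma^2=\operatorname{Var}f(\xi_1)\,\{1-\kappa+O(\delta^2)\}=pK_2\{1+O(\delta)\},\qquad \mathbb E\psi^3(W_1)=pK_3+O(p\delta).
$$

*Proof.* Let $\bar f_j$ be the function of the $j$th coordinate obtained by integrating $f$ over the other one. For $r=w_j+\tau_jx$,

$$
\mathbf 1\{r\le W_{1j}\}-W_{1j}=\big(\mathbf 1\{x\le\xi_{1j}\}-\mathbf 1\{x\le0\}\big)+\big(\mathbf 1\{r\le w_j\}-w_j\big)-\tau_j\xi_{1j}.
$$

Multiply by $\partial_jk(W_1)=\partial_jf(\xi_1)/\tau_j$ and apply Lemma 1(c) to each term. The first bracket vanishes unless $|\xi_{1j}|\ge|x|$, and then $|\partial_jf(\xi_1)|\lesssim\omega(\xi_1)/(1+|x|)$. The integral of $\partial_jf$ is zero over $\mathbb R^2$ and is $-\bar f_j(x)$ over $\{x':x_j'\ge x\}$. Therefore $\gamma_j(r)=-(p/\tau_j)\bar f_j(x)+\tilde\gamma_j(r)$, where

$$
|\tilde\gamma_j(r)|\lesssim\frac{p\delta}{\tau_j}\Big\{\frac1{1+|x|}+\big|\mathbf 1\{r\le w_j\}-w_j\big|\Big\}+p .
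$$

By (B.1),

$$
|\tilde\gamma_j|\lesssim\delta^2,\qquad \|\tilde\gamma_j(W_{1j})\|^2\lesssim\frac{p^2\delta^2}{\tau_j^2}(\tau_j+m_j)+p^2\lesssim p\delta^2. \tag{B.3}
$$

Put $P_j=(p/\tau_j)\bar f_j(\xi_{1j})$. The variable $\xi_{1j}$ is uniform with density $\tau_j$, and both margins of $K$ equal $\phi$. Hence $0\le P_j\lesssim\delta$, $\mathbb EP_j\lesssim p$ and

$$
\mathbb EP_j^2=\frac{p^2}{\tau_j}\int\bar f_j^{\,2}=\frac{p^2}{2\sqrt\pi\,\tau_j}+O(p\delta^2).
$$

The bounds on $\gamma$ follow. Lemma 1(c) also gives $\mathbb E\{f(\xi_1)P_j\}=\mathbb EP_j^2+O(p\delta^2)$ and $\mathbb EP_1P_2\lesssim p\delta^2$.

The difference between $\psi(W_1)$ and $f(\xi_1)-P_1-P_2$ obeys both bounds in (B.3), because $\mathbb Ef(\xi_1)\lesssim p$. Expanding the square yields

$$
\sigma^2=\mathbb Ef^2(\xi_1)-\mathbb EP_1^2-\mathbb EP_2^2+O(p\delta^2)=\operatorname{Var}f(\xi_1)-pK_2\kappa+O(p\delta^2).
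$$

Here we used $p=\tau_1\tau_2\,c(u,v)$. By Lemma 1, $\mathbb Ef^r(\xi_1)=pK_r+O(p\delta)$ for $r=1,2,3$, and $\kappa\lesssim\delta$. This proves the variance formulas.

Finally, $\psi(W_1)-f(\xi_1)$ is $O(\delta)$ and has second moment $O(p\delta)$. Hence $\mathbb E\psi^3(W_1)=\mathbb Ef^3(\xi_1)+O(p\delta)$. □

In particular $\sigma\sqrt n\asymp1/\beta$. Set $L_i=\psi(W_i)/(\sigma\sqrt n)$ and $L=\sum_iL_i$. Then

$$
|L_1|\lesssim\beta,\qquad n\,\mathbb EL_1^2=1,\qquad n\,\mathbb EL_1^3=\tfrac43\beta\{1+O(\delta)\}. \tag{B.4}
$$

### B.3 The rank remainder

Let $D_iV=V-\mathbb E(V\mid W_l,\,l\ne i)$. The $D_i$ are commuting orthogonal projections in $L^2$, and $D_i$ annihilates any variable that does not depend on $W_i$.

**Lemma 3.** *The symmetric statistic $\Gamma=\sum_ik(\hat W_i)-n\,\mathbb Ek(W_1)-\sum_i\psi(W_i)$ satisfies*

$$
\|\Gamma\|\lesssim1,\qquad \|D_1\Gamma\|\lesssim n^{-1/2},\qquad \|D_1D_2\Gamma\|\lesssim n^{-1}. \tag{B.5}
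$$

*For every real $t$,*

$$
|\mathbb E(\Gamma\mathrm e^{\mathrm itL})|\lesssim(1+t^2)(\sqrt\delta+\beta). \tag{B.6}
$$

*Proof. Step 1: decomposition.* Almost surely $k(\hat W_i)=f(\xi_i+e_i)$, where $e_i=\sum_{l=1}^nd_{il}$ and

$$
(d_{il})_j=\frac{\mathbf 1\{W_{lj}\le W_{ij}\}-W_{ij}}{(n+1)\tau_j}\quad(l\ne i),\qquad (d_{ii})_j=\frac{1-2W_{ij}}{(n+1)\tau_j}.
$$

Given $W_i$, the vectors $d_{il}$ with $l\ne i$ are independent and centered. From (B.1) and $W_{ij}(1-W_{ij})\le m_j+\tau_j|\xi_i|$ we obtain

$$
\max_l|d_{il}|\lesssim\delta\beta^2,\qquad \mathbb E(|d_{il}|^2\mid W_i)\lesssim\frac{\beta^2}n(1+|\xi_i|)\quad(l\ne i). \tag{B.7}
$$

Rosenthal's inequality bounds the $q$th absolute moment, $q\ge2$, of a sum of independent centered variables $V_l$ by a multiple of $(\sum\mathbb EV_l^2)^{q/2}+\sum\mathbb E|V_l|^q$. Let $e$ be the sum of $d_{il}$ over any fixed set of indices $l$. Treating $l\in\{i,i'\}$ by the first bound in (B.7), we get

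$$
\mathbb E(|e|^q\mid W_i,W_{i'})\lesssim\beta^q(1+|\xi_i|)^{q/2}\qquad\text{for all }i,i'. \tag{B.8}
$$

Define

$$
\mathcal R(x,e)=f(x+e)-f(x)-\nabla f(x)^\top e,\qquad Q_{il}=\nabla f(\xi_i)^\top d_{il}-\frac{\gamma(W_l)}{n+1}\quad(i\ne l).
$$

By the definition of $\gamma$, both $\mathbb E(Q_{il}\mid W_i)$ and $\mathbb E(Q_{il}\mid W_l)$ vanish. We have $\Gamma=Q+R+R'$, with

$$
Q=\sum_{i\ne l}Q_{il},\qquad R=\sum_i\mathcal R(\xi_i,e_i),\qquad R'=\sum_i\Big\{\nabla f(\xi_i)^\top d_{ii}-\frac{2\gamma(W_i)}{n+1}\Big\}.
$$

*Step 2: the bounds (B.5) for $Q$ and $R'$.* By (B.7) and Lemma 1, $\|Q_{12}\|^2\lesssim p\beta^2/n\asymp n^{-2}$. Terms indexed by different unordered pairs are orthogonal, so $Q$ satisfies (B.5).

The summands of $R'$ are i.i.d., with mean $O(\delta/n)$ and second moment $O(\delta^2/n)$. Thus $\|R'\|\lesssim\delta$, $\|D_1R'\|\lesssim n^{-1/2}$ and $D_1D_2R'=0$.

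*Step 3: the bounds (B.5) for $R$.* Suppose that variables $V_i$, $i\in I$, satisfy $\mathbb E(V_i^2\mid W_i,W_{i'})\lesssim\nu^2\omega^2(\xi_i)$ for all $i,i'\in I$. The conditional Cauchy–Schwarz inequality and Lemma 1(c) then give

$$
\|V_i\|\lesssim\nu\sqrt p,\qquad \Big\|\sum_{i\in I}V_i\Big\|\lesssim\nu\,(n^2p^2+np)^{1/2}\lesssim\nu\beta^{-2}. \tag{B.9}
$$

Fix $q=2q_0+4$ and put $\Omega(x,e)=\omega_q(x)(1+|e|)^q$, so that $\omega_q(x+e)\le\Omega(x,e)$. For $|d|,|d'|\lesssim1$, Taylor's formula and Lemma 1(b) yield

$$
\begin{aligned}
|\mathcal R(x,e)|&\lesssim|e|^2\,\Omega(x,e),\\
|\mathcal R(x,e+d)-\mathcal R(x,e)|&\lesssim|d|(|e|+|d|)\,\Omega(x,e),\\
|\mathcal R(x,e+d+d')-\mathcal R(x,e+d)-\mathcal R(x,e+d')+\mathcal R(x,e)|&\lesssim|d||d'|\,\Omega(x,e).
\end{aligned}
$$

We apply (B.9) to these three expressions at $x=\xi_i$. In each application the vectors $e,d,d'$ are conditionally independent given $(W_i,W_{i'})$. By the choice of $q$, the powers of $1+|\xi_i|$ from (B.7) and (B.8) are absorbed by $\omega_q$, leaving a factor $\omega$.

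For the first expression take $e=e_i$. Then $\nu=\beta^2$, and $\|R\|\lesssim1$.

For the second take $i\ge2$, $d=d_{i1}$ and $e=e_i-d_{i1}$. Then $\nu=\beta^2n^{-1/2}$, and the subtracted term is annihilated by $D_1$. The remaining summand $i=1$ has norm $O(\beta^2\sqrt p)=O(n^{-1/2})$. Hence $\|D_1R\|\lesssim n^{-1/2}$.

For the third take $i\ge3$, $d=d_{i1}$, $d'=d_{i2}$ and $e=e_i-d_{i1}-d_{i2}$. Then $\nu=\beta^2/n$, and the three added terms are annihilated by $D_1D_2$. For the summand $i=2$, the preceding case gives

$$
\|D_1D_2\mathcal R(\xi_2,e_2)\|\le\|D_1\mathcal R(\xi_2,e_2)\|\lesssim\beta^2n^{-1/2}\sqrt p\lesssim1/n .
$$

The summand $i=1$ is symmetric to it. Hence $\|D_1D_2R\|\lesssim1/n$, and (B.5) is proved.

*Step 4: proof of (B.6).* Let $\bar e$ have coordinates $\sum_l(\mathbf 1\{W_{lj}\le w_j\}-w_j)/\{(n+1)\tau_j\}$. Rosenthal's inequality gives $\mathbb E|\bar e|^4\lesssim\beta^4$.

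Given $W_i$, the $j$th coordinate of $e_i-\bar e$ is $O(\delta\beta^2)$ plus a sum of $n-1$ independent centered terms. Each has variance at most $|\xi_{ij}|/(n^2\tau_j)$. Thus

$$
\mathbb E(|e_i-\bar e|^2\mid W_i)\lesssim\delta\beta^2(1+|\xi_i|).
$$

A third-order Taylor expansion shows that

$$
\big|\mathcal R(\xi_i,e_i)-\tfrac12\bar e^\top\nabla^2f(\xi_i)\bar e\big|\lesssim|e_i|^3\Omega(\xi_i,e_i)+\omega_q(\xi_i)\,|e_i-\bar e|\,(|e_i|+|e_i-\bar e|).
$$

The right side has expectation $O\{p\beta^2(\beta+\sqrt\delta)\}$. Since $\int\nabla^2f=0$, Lemma 1(c) gives $\|\sum_i\nabla^2f(\xi_i)\|\lesssim np\delta+\sqrt{np}$. Summing over $i$ and applying the Cauchy–Schwarz inequality,

$$
\mathbb E|R|\lesssim\beta+\sqrt\delta+\beta^2(np\delta+\sqrt{np})\lesssim\beta+\sqrt\delta .
$$

It remains to treat $Q$. Up to a constant factor of modulus one, $\mathrm e^{\mathrm itL_i}$ equals $1+\zeta_i$, where $\zeta_i$ is a function of $W_i$ with

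$$
|\zeta_i|\lesssim|t|\beta\{f(\xi_i)+|\gamma(W_i)|\}.
$$

By independence and the degeneracy of $Q_{12}$, we have $|\mathbb E(Q\mathrm e^{\mathrm itL})|\le n^2\,\mathbb E|Q_{12}\zeta_1\zeta_2|$.

Since $|Q_{12}|\lesssim\delta\beta^2$, we get $\mathbb E\{|Q_{12}|f(\xi_1)f(\xi_2)\}\lesssim\delta\beta^2p^2\asymp\delta p/n$. Each of the three products containing $\gamma$ has expectation $O(\sqrt\delta\,p/n)$, by the Cauchy–Schwarz inequality, $\|Q_{12}\|\lesssim1/n$ and Lemma 2. Therefore $|\mathbb E(Q\mathrm e^{\mathrm itL})|\lesssim t^2\sqrt\delta$. Together with $\|R'\|\lesssim\delta$, this proves (B.6). □

### B.4 Characteristic functions

Let $\Delta=\Gamma/(\sigma\sqrt n)$, $T^\circ=L+\Delta$ and $G(x)=\Phi(x)-\frac29\beta(x^2-1)\phi(x)$.

**Lemma 4.** *We have $\sup_x|\mathbb P(T^\circ\le x)-\Phi(x)|\lesssim\beta$. If $\beta\to0$, then $\sup_x|\mathbb P(T^\circ\le x)-G(x)|=o(\beta)$.*

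*Proof. Step 1: the linear part.* Let $\chi(t)=\mathbb E\mathrm e^{\mathrm itL_1}$. By (B.4), $\chi(t)=1-t^2/(2n)+O(\beta|t|^3/n)$. As $1/n\lesssim\beta^2$, there is $\epsilon=\epsilon(a,A,\lambda)>0$ such that, for $|t|\le\epsilon/\beta$,

$$
|\chi(t)|\le\mathrm e^{-t^2/(3n)},\qquad |\chi^n(t)-\mathrm e^{-t^2/2}|\lesssim\beta|t|^3\mathrm e^{-t^2/4}. \tag{B.10}
$$

Next fix $M>\epsilon$ and let $\epsilon/\beta\le|t|\le M/\beta$. Then $t'=|t|/(\sigma\sqrt n)$ lies in a compact subset of $(0,\infty)$, and

$$
1-|\chi(t)|^2=\mathbb E\big[1-\cos\big(t'\{\psi(W_1)-\psi(W_2)\}\big)\big].
$$

The event $f(\xi_2)\le\delta$ has probability at least $1-O(p/\delta)\ge1/2$. On it, $\psi(W_1)-\psi(W_2)=K(\xi_1)+O(\delta)$. The density of $\xi_1$ is at least $p/2$ on the unit disc. Hence

$$
1-|\chi(t)|^2\ge\frac p4\Big[\int_{|x|\le1}\{1-\cos(t'K(x))\}\,\mathrm dx-O(M\delta)\Big].
$$

The integral is continuous and positive in $t'>0$, and $t^2/n\lesssim M^2p$. So for some $\epsilon_M\in(0,1/3]$ and all $n$ beyond a threshold depending on $M$,

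$$
|\chi(t)|\le\mathrm e^{-\epsilon_Mt^2/n},\qquad |t|\le M/\beta. \tag{B.11}
$$

For $M=\epsilon$, this holds for all $n\ge n_0$ by (B.10).

*Step 2: an integrable bound.* In this step constants may also depend on $M\ge\epsilon$. We claim that

$$
|\mathbb E\mathrm e^{\mathrm itT^\circ}-\mathrm e^{-t^2/2}|\lesssim\beta\min(|t|,|t|^{-1/2}),\qquad |t|\le M/\beta. \tag{B.12}
$$

The difference $\chi^n(t)-\mathrm e^{-t^2/2}$ obeys this bound by (B.10) and (B.11), using $1\le\beta|t|/\epsilon$ when $|t|\ge\epsilon/\beta$. It remains to bound $\mathbb E\mathrm e^{\mathrm itT^\circ}-\chi^n(t)$. For $|t|\le1$, its modulus is at most $|t|\,\|\Delta\|\lesssim\beta|t|$.

For $|t|>1$ put $n_1=\lceil n|t|^{-3/2}\rceil$. Since $t^2\lesssim n$, we have $n_1/n\asymp|t|^{-3/2}$. Consider the orthogonal Hoeffding decomposition

$$
\Delta=\sum_{I\subseteq\{1,\dots,n\}}\Delta_I,\qquad \Delta_I=\prod_{i\in I}D_i\prod_{i\notin I}(1-D_i)\,\Delta .
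$$

Let $\Delta^{(0)}$, $\Delta^{(1)}$ and $\Delta^{(2)}$ collect the terms for which $I\cap\{1,\dots,n_1\}$ has no element, one element, and at least two elements. Write $\Delta^{(1)}=\sum_{i\le n_1}\Delta_i^{(1)}$ according to that one element. Orthogonality, symmetry and (B.5) give

$$
\|\Delta^{(0)}\|\lesssim\beta,\qquad \|\Delta_i^{(1)}\|\le\|D_1\Delta\|\lesssim\frac\beta{\sqrt n},
$$

$$
\|\Delta^{(1)}\|^2\lesssim\frac{\beta^2n_1}n,\qquad \|\Delta^{(2)}\|\le n_1\|D_1D_2\Delta\|\lesssim\frac{\beta n_1}n .
$$

Consequently

$$
\mathbb E\mathrm e^{\mathrm itT^\circ}=\mathbb E\big\{\mathrm e^{\mathrm it(L+\Delta^{(0)})}(1+\mathrm it\Delta^{(1)})\big\}+O(\beta|t|^{-1/2}+\beta^2|t|^{1/2}).
$$

The error is $O(\beta|t|^{-1/2})$ because $\beta|t|\le M$. As $\Delta^{(0)}$ does not depend on $W_1,\dots,W_{n_1}$,

$$
|\mathbb E\mathrm e^{\mathrm it(L+\Delta^{(0)})}-\chi^n(t)|\lesssim|\chi(t)|^{n_1}\beta|t| .
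$$

Among those $n_1$ observations, $\Delta_i^{(1)}$ involves only $W_i$, and it is centered in $W_i$. Therefore

$$
\big|\mathbb E\{\mathrm e^{\mathrm it(L+\Delta^{(0)})}\Delta_i^{(1)}\}\big|\le|\chi(t)|^{n_1-1}\,\|\mathrm e^{\mathrm itL_i}-1\|\,\|\Delta_i^{(1)}\|\lesssim|\chi(t)|^{n_1-1}\frac{\beta|t|}n .
$$

By (B.11), $|\chi(t)|^{n_1-1}\lesssim\exp(-\epsilon_M|t|^{1/2})$. These terms thus contribute $O\{\beta t^2\exp(-\epsilon_M|t|^{1/2})\}$ in total, and (B.12) follows.

*Step 3: inversion.* We use Esseen's inequality (Petrov, 1975, Chapter V). Let $F$ be a distribution function, and let $F_0$ be differentiable and of bounded variation, with the same limits at $\pm\infty$. If $\hat F$ and $\hat F_0$ are their Fourier–Stieltjes transforms, then for every $t_0>0$, with an absolute constant,

$$
\sup|F-F_0|\lesssim\int_{-t_0}^{t_0}\frac{|\hat F(t)-\hat F_0(t)|}{|t|}\,\mathrm dt+\frac{\sup|F_0'|}{t_0}.
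$$

Taking $F_0=\Phi$ and $t_0=\epsilon/\beta$, the first claim follows from (B.12).

Now let $\beta\to0$, so that $n\to\infty$ and $\delta\to0$. For fixed $t$, (B.4)–(B.6) and $n\,\mathbb EL_1^4\lesssim\beta^2$ give

$$
\begin{aligned}
\mathbb E\mathrm e^{\mathrm itT^\circ}&=\chi^n(t)+\mathrm it\,\mathbb E(\Delta\mathrm e^{\mathrm itL})+O(t^2\beta^2)\\
&=\mathrm e^{-t^2/2}\{1+\tfrac29\beta(\mathrm it)^3\}+o(\beta)=\hat G(t)+o(\beta).
\end{aligned}
$$

Take $F_0=G$ and $t_0=M/\beta$. By (B.12) and dominated convergence, the integral is $o(\beta)$. Hence $\limsup\beta^{-1}\sup_x|\mathbb P(T^\circ\le x)-G(x)|$ is at most an absolute constant times $1/M$. Let $M\to\infty$. □

### B.5 The normalization factor

**Lemma 5.** *With probability $1-O(1/n)$, we have $|\eta/\bar\eta-1|\lesssim|\theta|(\log n)^{3/2}n^{-1/2}$.*

*Proof.* Put $J(x)=\int\mathrm e^{-\Theta(x+hy)}K(y)\,\mathrm dy$. Then $\eta=n^{-1}\sum_iJ(\hat Z_i)$ and $\bar\eta=\mathbb EJ(Z_1)$. Since $|\Theta(x)|\le2|\theta||x|^2$ and $Z_1$ has normal margins,

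$$
|\nabla J(x)|\lesssim|\theta|(1+|x|)\,\mathrm e^{4|\theta||x|^2},\qquad \bar\eta=1+O(|\theta|).
$$

Let $z^*=\Phi^{-1}\{n/(n+1)\}\lesssim\sqrt{\log n}$, and let $Z_i^*$ be the projection of $Z_i$ on $[-z^*,z^*]^2$. This square contains every $\hat Z_i$, and $|\nabla J|\lesssim|\theta|\sqrt{\log n}$ on it. We compare $\eta$ with $\bar\eta$ in three steps.

First, the sequences $(\hat Z_{ij})_i$ and $(Z_{ij}^*)_i$ are similarly ordered. So $n^{-1}\sum_i|\hat Z_{ij}-Z_{ij}^*|$ equals the $L^1$ distance between their empirical distribution functions. This is at most $2z^*(\sup|F_{nj}-\Phi|+1/n)$, where $F_{nj}$ is the empirical distribution function of $(Z_{ij})_i$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\sup|F_{nj}-\Phi|\le\sqrt{(\log n)/n}$ with probability $1-O(n^{-2})$. When this holds for both $j$,

$$
\Big|\eta-n^{-1}\sum_iJ(Z_i^*)\Big|\lesssim|\theta|(\log n)^{3/2}n^{-1/2}.
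$$

Second, the range of $J(Z_1^*)$ has length $O(|\theta|\log n)$. Hoeffding's inequality gives the same bound for $|n^{-1}\sum_iJ(Z_i^*)-\mathbb EJ(Z_1^*)|$, with probability $1-O(1/n)$.

Third, $\mathbb P(Z_1\ne Z_1^*)\le4/n$. The gradient bound and the Cauchy–Schwarz inequality give $|\mathbb EJ(Z_1^*)-\bar\eta|\lesssim|\theta|n^{-1/2}$. □

### B.6 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* By Lemmas 1 and 2,

$$
\tilde\beta:=\frac{s_n}{\bar c_m}=\frac{\sigma}{\sqrt n\;\mathbb Ef(\xi_1)}=\beta\{1+O(\delta)\}.
$$

The same lemmas give the rest of (i).

By the definition of $T^\circ$, we have $\hat c_m/\bar c_m=(1+\tilde\beta T^\circ)\,\bar\eta/\eta$. Hence

$$
\{T_n\le x\}=\big\{T^\circ\le x+(x+1/\tilde\beta)(\eta/\bar\eta-1)\big\}.
$$

Let $\nu_n\le1/2$ be the deterministic bound in Lemma 5. Up to $O(1/n)=O(\beta^2)$, the probability of this event lies between the values of the distribution function of $T^\circ$ at $x\pm(|x|+1/\tilde\beta)\nu_n$.

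Both $(1+|x|)\phi(x)$ and $(1+|x|)|G'(x)|$ are bounded. Such a change of argument therefore moves $\Phi$ and $G$ by $O(\nu_n/\beta)=O(r_n)$, uniformly in $x$. Lemma 4 now gives (ii) and (iii).

Finally, $N\lesssim nh^2$ implies $r_n\lesssim h^3(\log n)^{3/2}$ and $\sqrt N\,r_n\lesssim\sqrt n\,h^4(\log n)^{3/2}$. The last bound tends to zero when $a>1/8$. □

*Proof of Corollary 1.* The first claim follows from Theorem 1(iii) and $\sup_x|x^2-1|\phi(x)=\phi(0)$.

The distance in the second claim has the form $d_n=\sup_x|\mathbb P(T_n\le x)-\Phi(l_n(x))|$ with $l_n$ affine. We need only consider subsequences on which $d_n=O(\beta)$. Apply $\Phi^{-1}$ to the expansion at $x\in\{-1,0,1\}$ to obtain

$$
\big|l_n(x)-x+\tfrac29\beta(x^2-1)\big|\le d_n/\phi(x)+o(\beta).
$$

The second difference over these three points eliminates $l_n(x)-x$. It leaves

$$
\tfrac49\beta\le2d_n\{1/\phi(0)+1/\phi(1)\}+o(\beta).
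$$

Since $1/\phi(0)+1/\phi(1)<20/3$, the claim follows. □

### B.7 Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* Assumptions 2 and 3 hold for some $A$. We have $\delta\asymp h$, $\beta\to0$ and $r_n=o(\beta)$. Also $h^2=O(\beta)$, because $a\ge1/6$.

Mass outside a fixed neighborhood of $z$ contributes an exponentially small amount to $\mathbb Ek^r(W_1)$. Taylor's formula and the symmetry of $K$ then give $\mathbb Ek^r(W_1)=pK_r\{1+O(h^2)\}$ for $r=1,2$, and

$$
\bar g(z)=g(z)+\tfrac12h^2(\partial_1^2+2\lambda\partial_1\partial_2+\partial_2^2)g(z)+h^2\varepsilon_n .
$$

Here $\varepsilon_n$ is $o(1)$, $o(h)$ or $O(h^2)$ under two, three or four continuous derivatives respectively. Moreover,

$$
\bar\eta=1-2\theta_1-\theta_2\,\mathbb E(Z_{11}Z_{12})+O(h^4).
$$

Thus $\bar c_m=c+b_m+O(h^2|\varepsilon_n|+h^4)$. Combining these facts with Theorem 1(i),

$$
S_n=\mu+\varsigma T_n,\qquad \mu=O(|\varepsilon_n|+h^2),\qquad \varsigma^2=\frac{Ns_n^2}{c^2}=1-\kappa+O(h^2). \tag{B.13}
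$$

Theorem 1(iii) gives $\mathbb P(S_n\le x)=G\{(x-\mu)/\varsigma\}+o(\beta)$ uniformly in $x$. This proves (3.1).

With three derivatives, $\mu=o(h)$ and $1/\varsigma=1+\kappa/2+O(h^2)$. Expanding $G$ gives the first display in (i). If $a<1/4$, then $\beta=o(h)$, and the second display follows from $\sup_x|x|\phi(x)=(2\pi\mathrm e)^{-1/2}$.

With four derivatives, $S_n/\sqrt{1-\kappa}=\{1+O(h^2)\}T_n+O(h^2)$, where both error terms are non-random. Since $h^2=O(\beta)$, Theorem 1(ii) gives the upper bound in (ii). Corollary 1 gives the lower bound. □

*Proof of Proposition 1.* Put $\mu'=(\bar c_m-c)/s_n=O(\sqrt{nh^6})$. Each coverage event has the form $|T_n+\mu'|\le b$. By (B.13),

$$
b=\frac{x_\alpha}{\varsigma}=x_\alpha\{1+\kappa/2+O(h^2)\}\quad\text{for }\mathrm{CI}_0,
$$

$$
b=\frac{x_\alpha\sqrt{1-\kappa}}{\varsigma}=x_\alpha+O(h^2)\quad\text{for }\mathrm{CI}_1 .
$$

The function $G$ is continuous and $G-\Phi$ is even. By Theorem 1(iii), the coverage probability is therefore

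$$
G(b-\mu')-G(-b-\mu')+o(\beta)=2\Phi(b)-1+O(\mu'^2+\beta|\mu'|)+o(\beta).
$$

For $1/5<a\le1/4$ we have $nh^6=o(h)$, $h^2=o(\beta)$ and $\beta=O(h)$. Both statements follow. □

### B.8 Proof of Theorem 3

*Proof.* Here $g$ and $\bar g$ are the centered normal densities with covariances $\Sigma$ and $\Sigma+H$. Under (5.1), $\mathrm e^{-\Theta}\bar g$ is proportional to $g$. Division by its integral $\bar\eta$ gives $\bar c_m=c$.

The identity $\Sigma^{-1}-(\Sigma+H)^{-1}=\Sigma^{-1}H(\Sigma+H)^{-1}$ shows that $\theta$ and $\partial\theta/\partial\rho$ are $O(h^2)$, locally uniformly in $\rho$. Since (A.1) holds, Theorem 1 applies at every point with $N\ge1$, with a common $A$. As $r_n\to0$ and $\delta\to0$, parts (i) and (ii) give the limit law.

Replacing $\rho$ by a $\sqrt n$-consistent estimator changes $\theta$ by $O_p(h^2n^{-1/2})$. Both $|z|$ and $\max_i|\hat Z_i|$ are $O(\sqrt{\log n})$. Hence the gradients of $\Theta(z)$ and $\log\eta$ with respect to $\theta$ are $O(\log n)$, uniformly over $\theta=O(h^2)$. It follows that $\log\hat c_m$ changes by $O_p(h^2n^{-1/2}\log n)=o_p(N^{-1/2})$, which leaves the limit unchanged. □
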